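\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mech}{\mathrm{MECH}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Single}{\textsc{Single}}
\newcommand{\Pair}{\textsc{Pair}}

\title{\bf Truthful Facility Location with Candidate Locations and Known Positions: A Tight Deterministic Bound for Many Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of building one of $k$ facilities at one of finitely many candidate locations in $[0,1]$, for agents whose positions are known and whose approval preferences are private. The best social welfare approximation that deterministic strategyproof mechanisms can guarantee for all $k$ was known to lie between $3/2$ and about $2.325$. We prove that it equals $(1+\sqrt{13})/2\approx2.303$. The upper bound holds for every $k$. The matching lower bound holds in the limit as $k$ grows; it uses four candidate locations and applies to all deterministic strategyproof mechanisms. For the same setting, we also give a universally strategyproof randomized mechanism with approximation ratio at most $20/13<1.54$ for every $k$.
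\end{abstract}

\section{Introduction}
Facility location is a standard test case for approximate mechanism design without money \cite{PT}. A planner chooses where to provide a service using reports from its future users, and wants a rule that makes honest reporting optimal while losing little welfare. When funds suffice for only one of several possible services, the planner must also choose \emph{which} one to provide.

Deligkas, Filos-Ratsikas and Voudouris \cite{DFV} modelled this choice with agents in $[0,1]$ who approve some of the facilities. Kanellopoulos and Voudouris \cite{KV} added the requirement that the location belong to a given candidate set. When both positions and preferences are private, they settled the problem: deterministic mechanisms have unbounded approximation ratio, and the best randomized ratio is $k$, the number of facilities.

Incentives still matter when the positions are known, since an agent that approves two facilities may conceal its approval of the one that would be built farther away. For this setting, they gave a deterministic mechanism with ratio about $2.325$ for all $k$, together with lower bounds of $3/2$ for deterministic and $6/5$ for randomized mechanisms. These gaps are the main open problem of \cite{KV}.

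\subsection{Our Contribution}
All our results concern known positions. Let
\[
\theta=\frac{\sqrt{13}-1}{6}\approx0.434,\qquad
\gamma=\frac1\theta=\frac{1}{1-\theta}+\frac{1}{1+2\theta}=\frac{1+\sqrt{13}}{2}\approx2.303.
\]
Our main result is that $\gamma$ is exactly the best deterministic ratio that can be guaranteed for all $k$.

In Section~\ref{sec:upper}, we show that the mechanism of \cite{KV}, with its parameter set to $\theta$, has ratio at most $\gamma$ for every $k$. This needs only a sharper analysis.

Most of the work is in Section~\ref{sec:lower}, where we show that every ratio $\rho<\gamma$ is impossible once $k$ is large enough in terms of $\rho$. The mechanism may treat agents and facilities asymmetrically, and agents that do not approve the chosen facility may influence its location. The number of facilities that the proof needs is very large, and we do not determine the best ratio for small $k$.

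In Section~\ref{sec:random}, we give a universally strategyproof randomized mechanism with ratio at most $20/13$ for every $k$. Randomization therefore strictly helps when $k$ is large.

\subsection{Related Work}
The survey \cite{survey} covers the literature that followed Procaccia and Tennenholtz \cite{PT}. The closest paper to ours is \cite{KV}. Besides the bounds above, it gives a deterministic $2$-approximation for known positions and $k=2$. The two basic rules from which our mechanisms are assembled come from that paper. For two facilities, known positions and unrestricted locations, \cite{DFV} gives deterministic lower and upper bounds of $13/11$ and $2$, and a randomized upper bound of $3/2$. Related models with limited resources have fractional preferences \cite{FL} or approvals that depend on distance \cite{ELZ}.

Candidate locations have also been studied when every facility is built \cite{Tang,KVZ}. Recent papers in that direction treat two facilities on graphs \cite{KV26a} and in metric spaces \cite{KV26b}. They minimize costs and involve no choice of facility.

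The known-positions lower bounds of \cite{DFV,KV} use agents that approve several facilities and then withdraw one approval; in \cite{KV} these agents sit just to either side of $1/2$. We use both ideas. The obstacle to repeating such withdrawals is bossiness, in the sense of Satterthwaite and Sonnenschein \cite{SS}. We handle it with option sets, as in Barber\`a and Peleg \cite{BP}, and a random labelling of the facilities. Searching a very large instance for a well-behaved part is similar in spirit to the proof of the Nisan--Ronen conjecture \cite{CKK}.

\section{The Model}
An instance has a set $N$ of $n$ agents with known positions $x_i\in[0,1]$, a set $[k]$ of $k\ge2$ facilities, and a finite nonempty set $C\subseteq[0,1]$ of candidate locations. Each agent privately approves a set of facilities. The agents that approve $j$ are its \emph{supporters} and form the set $N_j$. A \emph{solution} $(j,c)$ builds facility $j$ at $c\in C$. It gives agent $i$ utility $u(x_i,c)=1-|x_i-c|$ if $i\in N_j$, and $0$ otherwise. For $S\subseteq N$, let
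\[
\SW(S,c)=\sum_{i\in S}u(x_i,c),\qquad \opt(S)=\max_{c\in C}\SW(S,c).
\]
The \emph{social welfare} of $(j,c)$ is $\SW(N_j,c)$, and the optimum is $\opt=\max_j\opt(N_j)$.

A deterministic \emph{mechanism} maps the positions, the candidate locations and the \emph{profile} of reported approval sets to a solution. It is \emph{strategyproof} if no agent can ever increase its utility by reporting a false approval set. A randomized mechanism is \emph{universally strategyproof} if it is a lottery, independent of the reports, over deterministic strategyproof mechanisms. We write $\mech$ for the expected social welfare of a mechanism. Its \emph{approximation ratio} is at most $\rho$ if $\opt\le\rho\cdot\mech$ in every instance.

An agent \emph{prefers} location $c$ to $c'$ if $c$ is strictly closer to it, and \emph{weakly prefers} $c$ if it is at least as close. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ by $S+v$ and $S-v$. Our upper bounds allow empty approval sets, and our lower bound does not use them.

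\section{Deterministic Upper Bound}\label{sec:upper}
We use two rules from \cite{KV}. Each assigns scores to some solutions and returns one of highest score, breaking ties by a fixed order.
\begin{itemize}
\item $\Single(c)$ gives each $(j,c)$ the score $\SW(N_j,c)$.
\item $\Pair(c_1,c_2)$, for $c_1<c_2$, splits the agents into $S_<=\{i:x_i\le(c_1+c_2)/2\}$ and $S_>=N\setminus S_<$. It gives $(j,c_1)$ the score $\SW(N_j\cap S_<,c_1)$, and $(j,c_2)$ the score $\SW(N_j\cap S_>,c_2)$.
\end{itemize}
Under either rule, the social welfare obtained is at least the highest score.

\begin{mechanism}[\cite{KV}, with parameter $\theta$]\label{mech:det}
If $C$ meets $[\theta,1-\theta]$ (Case 1), or lies within one of $[0,\theta)$ and $(1-\theta,1]$ (Case 2), run $\Single(c)$ for a candidate $c$ closest to $1/2$. Otherwise (Case 3), run $\Pair(c_1,c_2)$, where $c_1$ is the largest candidate below $\theta$ and $c_2$ is the smallest candidate above $1-\theta$.
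\end{mechanism}

Strategyproofness is shown in \cite[Theorem 4.1]{KV}. We include a proof for completeness.

\begin{theorem}[\cite{KV}]\label{thm:sp}
With known positions, $\Single$ and $\Pair$ are strategyproof, and hence so is Mechanism~\ref{mech:det}.
\end{theorem}
\begin{proof}
An agent affects only the scores at one location, which is a closest one to it among those the rule uses. If an approved facility is built there, the agent cannot gain. Otherwise, no misreport lowers the score of the truthful outcome. A different solution can then win only if its score rises, which happens only for facilities that the agent does not approve.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\ge2$, Mechanism~\ref{mech:det} has approximation ratio at most $\gamma$.
\end{theorem}
\begin{proof}
Let $(j,y)$ be an optimal solution.

\medskip\noindent{\bf (Case 1) and (Case 2).}
As in \cite{KV}, it suffices to check that $u(x,c)\ge\theta\,u(x,y)$ for all $x$. In (Case 1), $u(x,c)\ge\theta$. In (Case 2), suppose by symmetry that $y\le c<\theta$. Then $u(x,c)\ge u(x,y)$ for $x\ge c$, and $u(x,c)\ge1-\theta\ge\theta$ for $x<c$.

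\medskip\noindent{\bf (Case 3).}
Suppose that $y\le c_1$; the case $y\ge c_2$ is symmetric. Put $d=c_1-y\le\theta$. If $x\ge c_1$, then $u(x,y)\le u(x,c_1)$. If $x<c_1$, then $u(x,y)\le u(x,c_1)+d$ and $u(x,c_1)\ge1-\theta$. So, for every $x$,
\[
u(x,y)\le\Big(1+\frac{d}{1-\theta}\Big)u(x,c_1).
\]
Let $\bar c=(c_1+c_2)/2$. The quotient $u(x,y)/u(x,c_2)$ decreases on $[\bar c,c_2]$. It also decreases on $[c_2,1]$, where it equals $1-(c_2-y)/u(x,c_2)$. Moreover, $u(\bar c,y)=u(\bar c,c_2)-d$ and $u(\bar c,c_2)\le1/2+\theta$. So, for $x\ge\bar c$,
\[
u(x,y)\le\Big(1-\frac{2d}{1+2\theta}\Big)u(x,c_2).
\]
Sum the first bound over $N_j\cap S_<$ and the second over $N_j\cap S_>$. Both scores of $j$ are at most $\mech$, so
\[
\opt\le\Big(2+\frac{d}{1-\theta}-\frac{2d}{1+2\theta}\Big)\mech.
\]
The factor increases with $d$, and at $d=\theta$ it equals $\frac1{1-\theta}+\frac1{1+2\theta}=\gamma$.
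\end{proof}

\section{Deterministic Lower Bound}\label{sec:lower}
In this section we show that $\gamma$ cannot be replaced by a smaller constant.

\begin{theorem}\label{thm:lower}
For every $\rho<\gamma$ there is $k_0$ such that, with known positions and any $k\ge k_0$, no deterministic strategyproof mechanism has approximation ratio at most $\rho$. This holds even if $C=\{0,\theta,1-\theta,1\}$ and all approval sets are nonempty.
\end{theorem}

The idea is as follows. Suppose that a facility with supporters $S$ is built at $c$, but moves when an agent $v$ joins them. We find a copy of the facility that wins against the original when their supporters are $S+v$ and $S$, respectively. Agents that prefer $c$ can now withdraw from the copy, and strategyproofness forces it to keep winning. It ends up winning with much less welfare than the original. How many agents can withdraw depends on which locations the mechanism uses.

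\paragraph{The instances.}
Fix $1\le\rho<\gamma$. Put $a=\theta$, $b=1-\theta$ and $C=\{0,a,b,1\}$. Let $q$ be a large integer and $\varepsilon=1/q$. Let $X$ consist of the five points
\[
\varepsilon,\qquad \tfrac a2-\varepsilon,\qquad \tfrac b2-\varepsilon,\qquad \tfrac b2+\varepsilon,\qquad \tfrac12-\varepsilon
\]
and their images under $x\mapsto1-x$. Place $q^5$ agents at each point of $X$, so that $n=10q^5$. For large $q$, each agent ranks the four locations strictly, and $u(x,c)>0$ for all $x\in X$ and $c\in C$. All asymptotic notation refers to $q\to\infty$ and is uniform over mechanisms. Hence $q$ can be chosen in terms of $\rho$ alone. Set
\[
p=5^{2^n}+1,\qquad s=np^2\,4^n\,5^{4^n},\qquad k_0=p+ns.
\]

Assume, for a contradiction, that some deterministic strategyproof mechanism for $k\ge k_0$ facilities has ratio at most $\rho$. We use three facts throughout.
\begin{itemize}
\item[(F1)] Suppose that one agent changes its report, and the new report contains the facility built before the change. Then it also contains the facility built afterwards, and the agent weakly prefers the new location to the old one.
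\item[(F2)] If the same facility is built before and after one agent changes its report, and both reports contain it, then its location does not change.
\item[(F3)] If some facility has at least five supporters, then the facility built has at least two.
\end{itemize}
Fact (F1) is strategyproofness for an agent whose true approval set is the new report. Applying it in both directions gives (F2). For (F3), note that $u(x,a)+u(x,b)\ge1$, so $\opt(S)\ge|S|/2$, and that $\rho<5/2$.

\paragraph{Copies of a facility.}
A \emph{labelling} consists of pairwise disjoint sets of facilities: a set $\Pi$ of size $p$, and a set $K_v$ of size $s$ for each agent $v$. We write $\langle j:S,\ h:W\rangle$ for the profile in which every agent $v$ approves $K_v$, the agents of $S$ also approve $j$, and the agents of $W$ also approve $h$. We use the same notation with one or three listed facilities.

A facility $z$ is \emph{available} to $v$ in a profile if $z$ is built once the report of $v$ is replaced by $\{z\}$. By (F1), the facility built in a profile is available to every agent. For $S,W\subseteq N-v$, let $\tau^z_{v,h}(S,W)$ be the location of $z$ when $v$ reports $\{z\}$ and the others report as in $\langle z:S,\ h:W\rangle$. If $z$ is not built, the value is $\bot$. The function $\tau^z_{v,h}$ does not depend on $K_v$.

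\begin{lemma}\label{lem:copy}
There is a labelling such that, for all $v\in N$, distinct $j,h\in\Pi$ and $S,W\subseteq N-v$, some $z\in K_v$ satisfies both of the following:
\begin{itemize}
\item[(i)] the functions $\tau^z_{v,h}$ and $\tau^j_{v,h}$ are equal;
\item[(ii)] if $j$ is available to $v$ in $\langle j:S,\ h:W,\ z:S\rangle$, then so is $z$.
\end{itemize}
\end{lemma}
\begin{proof}
Fill the $p+ns$ slots of a labelling with distinct facilities uniformly at random. Fix $v,S,W$ and the two slots of $\Pi$ that hold $j$ and $h$. Condition on the set $\Lambda=K_v+j$ and on the contents of all remaining slots. Then $j$ is uniform in $\Lambda$. The conditioning determines $\tau^z_{v,h}$ for each $z\in\Lambda$, and these functions split $\Lambda$ into at most $5^{4^n}$ classes.

Call $e\in\Lambda$ \emph{bad} if, for every other $z$ in its class, $e$ is available to $v$ in $\langle e:S,\ h:W,\ z:S\rangle$ and $z$ is not. Availability ignores the report of $v$, so the conditioning also determines which elements are bad. The reports of the other agents are symmetric in $e$ and $z$, so each class has at most one bad element.

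If $j$ is not bad, the required $z$ exists. The probability of failure is thus at most $5^{4^n}/(s+1)$. A union bound over the at most $np^24^n$ choices gives a total of at most $s/(s+1)<1$.
\end{proof}

Fix such a labelling. Each $j\in\Pi$ defines a function that maps $S\subseteq N$ to the location of $j$ in $\langle j:S\rangle$, or to $\bot$ if $j$ is not built. As $p>5^{2^n}$, two members of $\Pi$ define the same function. Call this function $f$, and rename the two facilities $1$ and $2$. From now on, $\{j,h\}=\{1,2\}$.

For disjoint $S$ and $W$, let $g_j(S,W)$ be the location of $j$ in $\langle j:S,\ h:W\rangle$, or $\bot$ if $j$ is not built. We use $f(S)$ and $g_j(S,W)$ only for $|S|\ge5$. By (F3), $g_j(S,\varnothing)=f(S)\ne\bot$. Facts (F1) and (F3) also give a participation property:
\begin{itemize}
\item[(P)] If $g_j(S,W)\ne\bot$ and $v\notin S$, then $g_j(S+v,W-v)\ne\bot$, and $v$ weakly prefers this location to $g_j(S,W)$.
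\end{itemize}
Switching the report of $v$ between $\{j\}$ and $K_v+j$, and using (F1)--(F3), gives
\begin{equation}\label{eq:tau}
\tau^j_{v,h}(S,W)=g_j(S+v,W)\qquad\text{for disjoint }S,W\subseteq N-v\text{ with }|S|\ge5.
\end{equation}

We next describe what happens when agents withdraw an approval.

\begin{lemma}\label{lem:withdraw}
Let $g_j(S,W)=c\ne\bot$, $v\notin S$ and $z\in K_v$. For $U\subseteq S$, let $P_U=\langle j:S,\ h:W,\ z:U\rangle$.
\begin{itemize}
\item[(i)] Every $P_U$ either yields $(j,c)$ or builds $z$.
\item[(ii)] If $P_U$ yields $(z,c')$ and $w\in U$ prefers $c$ to $c'$, then $P_{U-w}$ yields some $(z,c'')$, and $w$ weakly prefers $c'$ to $c''$.
\item[(iii)] If $P_U$ builds $z$ and $|U|\ge5$, the outcome is unchanged when the agents of $U$ stop approving $j$ and $v$ reports $\{z\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) holds for $U=\varnothing$. Suppose that it holds for $U$, and let $w\in S\setminus U$ add $z$. Its new report $K_w\cup\{j,z\}$ contains the old winner, so the new winner is $j$ or $z$ by (F1) and (F3). If it is $j$, then (F1), applied to the reverse change, shows that the old winner was not $z$. The old outcome was therefore $(j,c)$, and by (F2) so is the new one.

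For (ii), let the true approval set of $w$ be $K_w\cup\{j,z\}$. By (i), any other outcome of $P_{U-w}$ would make concealing $z$ profitable. For (iii), make the changes one at a time and apply (F1)--(F3).
\end{proof}

Let $f(S)=c$ and $v\notin S$. For $W\subseteq S$ with $|S\setminus W|\ge5$, put
\[
c_j(W)=g_j\big((S\setminus W)+v,\ W\big),
\]
so that $c_j(\varnothing)=f(S+v)$. Call $W$ \emph{removable} if it can be ordered as $w_1,\dots,w_r$ so that, for every $i$, the value $c_j(\{w_1,\dots,w_{i-1}\})$ is a location and $w_i$ prefers $c$ to it.

\begin{lemma}\label{lem:pivot}
For all $S$ and $v$ as above, there is $j\in\{1,2\}$ for which every removable $W$ satisfies $c_j(W)\ne\bot$ and
\[
\rho\cdot\SW\big((S\setminus W)+v,\ c_j(W)\big)\ge\opt(S).
\]
\end{lemma}
\begin{proof}
By (F3), the profile $\langle1:S,\ 2:S\rangle$ builds one of the two listed facilities; let it be $j$. Then $\tau^j_{v,h}(S,S)\ne\bot$. By Lemma~\ref{lem:copy}, some $z\in K_v$ has $\tau^z_{v,h}=\tau^j_{v,h}$.

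Since $g_h(S,\varnothing)=c$, Lemma~\ref{lem:withdraw} applies to the profiles $P_U=\langle h:S,\ z:U\rangle$, with $h$ in the role of $j$. In $P_S$, facility $z$ is available to $v$, and $v$ approves $z$ but not $h$. Strategyproofness and part (i) imply that $P_S$ builds $z$. Whenever $P_U$ builds $z$ and $|U|\ge5$, part (iii) and \eqref{eq:tau} show that its location is
\[
\tau^z_{v,h}(U,S\setminus U)=\tau^j_{v,h}(U,S\setminus U)=c_j(S\setminus U).
\]
By induction and part (ii), $P_{S\setminus W}$ yields $(z,c_j(W))$ for every removable $W$. In this profile the supporters of $z$ are $(S\setminus W)+v$ and those of $h$ are $S$. The approximation guarantee gives the inequality.
\end{proof}

By (P), each removal leaves the location weakly worse for the removed agent. So once one agent can be removed, the others at its position can follow, provided that five agents of $S$ remain.

\paragraph{The locations used by the mechanism.}
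Choose sets $Q_1\subset\dots\subset Q_5=N$, where $Q_t$ has $q^t$ agents at each position. Let $\cR_t$ be the set of locations that occur as $g_j(S,W)$ for some $j\in\{1,2\}$ and $S,W\subseteq Q_t$. These five sets are nonempty and nested, and $|C|=4$. Hence $\cR_t=\cR_{t+1}$ for some $t\le4$. Put
\[
\cR=\cR_t,\qquad Z=Q_t,\qquad V=Q_{t+1},\qquad m=q^{t+1}/40.
\]
Then $m\to\infty$, $|Z|=o(m)$ and $|V|=O(m)$, and $V\setminus Z$ has at least $30m$ agents at each position. All agents named from now on belong to $V$. Thus every location returned by $f$ or $g_j$ lies in $\cR$. The \emph{favorite} of a position is the closest location in $\cR$.

The set $\cR$ meets both $\{0,a\}$ and $\{b,1\}$. Indeed, if $\cR\subseteq\{0,a\}$, then the profile $\langle1:S\rangle$, with $S$ consisting of five agents at $1-\varepsilon$, gives $\rho\ge(1-\varepsilon)/(a+\varepsilon)=\gamma-o(1)$, a contradiction. The other case is symmetric. In particular, every position is within distance $1/2$ of its favorite.

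The next two lemmas show that a sufficiently dominant group gets its favorite.

\begin{lemma}\label{lem:stable}
Let $g_j(S,W)=c$ and $v\notin S$. Let $G\subseteq S$ consist of agents at one position, whose favorite is $c$. If $\rho\,(\opt(S\setminus G)+1)<\opt(S)$, then $g_j(S+v,W-v)=c$.
\end{lemma}
\begin{proof}
By (P), $c'=g_j(S+v,W-v)$ lies in $\cR$. Suppose that $c'\ne c$, so the agents of $G$ prefer $c$ to $c'$. Take $z$ from Lemma~\ref{lem:copy} for $v,j,h,S,W-v$, and define $P_U$ as in Lemma~\ref{lem:withdraw}.

If $P_S$ built $j$, then $j$, and hence $z$, would be available to $v$. In $P_S$, agent $v$ approves $z$ but not $j$, so it would gain by reporting $\{z\}$. Thus $P_S$ builds $z$. By Lemma~\ref{lem:withdraw}(iii) and \eqref{eq:tau}, the location is $\tau^z_{v,h}(S,W-v)=\tau^j_{v,h}(S,W-v)=c'$.

Applying Lemma~\ref{lem:withdraw}(ii) to each agent of $G$ shows that $P_{S\setminus G}$ builds $z$ as well. The welfare there is at most $\opt(S\setminus G)+1$, while the optimum is at least $\opt(S)$. This contradicts the approximation guarantee.
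\end{proof}

\begin{lemma}\label{lem:seed}
If $G\subseteq V\setminus Z$ consists of at least $m$ agents at one position, with favorite $c$, then $f(Z\cup G)=c$.
\end{lemma}
\begin{proof}
Since $c\in\cR_t$, we have $g_j(S,W)=c$ for some $j$ and $S,W\subseteq Z$. Add the agents of $G$ to $S$ one by one. The location stays in $\cR$, so by (P) it stays at $c$. Then add the remaining agents of $Z$, which empties $W$. Lemma~\ref{lem:stable} applies at every step, because $\rho(|Z|+1)<m/2\le\opt(G)$ for large $q$.
\end{proof}

We now derive a bound from any two groups with different favorites.

\begin{lemma}\label{lem:two}
Let $x,x'\in X$ have favorites $c\ne c'$, and let $y\in C$. Put $r=u(x,y)/u(x,c)$ and $r'=u(x',y)/u(x',c')$. If $r,r'\ge1/2$, then $\rho\ge r+r'-o(1)$.
\end{lemma}
\begin{proof}
Choose groups $A$ at $x$ and $B$ at $x'$, both in $V\setminus Z$, with $\SW(A,c)$ and $\SW(B,c')$ in $[m,m+1]$. The location $f(Z\cup A\cup B)$ differs from $c$ or from $c'$; by symmetry, say from $c'$. Lemma~\ref{lem:seed} gives $f(Z\cup B)=c'$. So there are $A'\subset A$ and $v\in A\setminus A'$ such that $S=Z\cup B\cup A'$ has $f(S)=c'\ne f(S+v)$.

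Apply Lemma~\ref{lem:pivot} to $S$ and $v$. The group $B$ is removable, since $c'$ is its favorite. Let $\lambda=\SW(A',c)\le m+1$. As $c_j(B)\in\cR$, we have $\SW(A',c_j(B))\le\lambda$. Since $\opt(S)\ge\SW(S,y)$, we obtain
\[
\rho\ge\frac{r\lambda+r'm}{\lambda+|Z|+1}.
\]
For large $q$ the right side decreases in $\lambda$, because $r\le2$, $r'\ge1/2$ and $|Z|=o(m)$. At $\lambda=m+1$ it equals $r+r'-o(1)$.
\end{proof}

If the mechanism uses both inner locations and an endpoint, we work with three groups.

\begin{lemma}\label{lem:three}
The set $\cR$ contains neither $\{a,b,1\}$ nor $\{0,a,b\}$.
\end{lemma}
\begin{proof}
By symmetry, suppose that $\{a,b,1\}\subseteq\cR$. We use three kinds of agents from $V\setminus Z$:
\[
\begin{array}{lll}
A\text{-agents} & \text{at }1/2-\varepsilon, & \text{with ranking } a\succ b\succ0\succ1;\\
B\text{-agents} & \text{at }1/2+\varepsilon, & \text{with ranking } b\succ a\succ1\succ0;\\
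D\text{-agents} & \text{at }(1+b)/2+\varepsilon, & \text{with ranking } 1\succ b\succ a\succ0.
\end{array}
\]
The \emph{mass} of a set $S$ is $\SW(S,b)/m$. Single agents and the set $Z$ have mass $o(1)$. For agents of all three kinds, the utility of $b$ is within $2\varepsilon$ of the best utility over $C$. So, for every set $S$ used below, $\opt(S)/m$ equals the mass of $S$ up to $o(1)$.

Order the agents of each kind. Let $[\alpha,\beta,\delta]$ be the union of $Z$ and the shortest initial segments of $A$-, $B$- and $D$-agents with masses at least $\alpha$, $\beta$ and $\delta$. There are enough agents for all values up to $10$. Since $\rho<\gamma<12/5$, we have:
\begin{itemize}
\item[($*$)] The inequality in Lemma~\ref{lem:stable} holds if $G$ has mass $\mu\ge1$ and $S\setminus G$ has mass at most $\frac57\mu+o(1)$.
\end{itemize}

\medskip\noindent{\bf (Step 1) $f([7,0,5])=a$.}
Lemma~\ref{lem:seed} gives $f([7,0,0])=a$. Add the $D$-agents one by one, using ($*$).

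\medskip\noindent{\bf (Step 2) $f([7,7,10])\ne a$.}
In the same way, $f([0,7,5])=b$. Add $A$-agents one by one, up to mass $7$. Suppose that the location first changes when $v$ joins $S=[\alpha,7,5]$, where $\alpha\le7$. By (P), $f(S+v)=a$.

Apply Lemma~\ref{lem:pivot}, with $c=b$. The $D$-agents of $S$ can be removed, and the location stays in $\{a,0\}$. The $B$-agents can be removed next, because they rank $b$ first. Hence $\rho(\alpha+o(1))\ge\alpha+12$. This gives $\rho\ge19/7-o(1)$, which is false. Therefore $f([7,7,5])=b$. Adding more $D$-agents and using (P) yields $f([7,7,10])\in\{b,1\}$.

\medskip\noindent{\bf (Step 3) Locating a change.}
As $\delta$ grows from $5$ to $10$, the sets $[7,\,1.4\delta-7,\,\delta]$ increase from $[7,0,5]$ to $[7,7,10]$. Refine this chain so that agents join one at a time. By the first two steps, it contains consecutive sets $S$ and $S+v$ with $f(S)=a\ne f(S+v)$. For some $\delta\in[5,10]$, the three kinds of agents have masses $7$, $1.4\delta-7$ and $\delta$ in both sets, up to $o(1)$.

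Since $0.7\delta\le7$, we can choose a set $A_0$ of $A$-agents in $S$ with mass $0.7\delta+o(1)$. Let $T=(S\setminus A_0)+v$. Up to $o(1)$, the $D$-agents of $T$ have mass $\delta$, and the rest of $T$ has mass $0.7\delta\le\frac57\delta$. Let $j$ be given by Lemma~\ref{lem:pivot} for $S$ and $v$.

\medskip\noindent{\bf (Step 4) $g_j(T,W)=1$ for every $W\subseteq A_0$.}
For $W=\varnothing$, apply Lemma~\ref{lem:seed} to the $D$-agents of $T$, and add the rest of $T$ using ($*$).

Now suppose that $g_j(T,W)=1$, and let $w\in A_0\setminus W$. By ($*$), $g_j(T+w,W)=1$. In the profile $\langle j:T,\ h:W+w\rangle$, the supporters of $j$ have mass $1.7\delta+o(1)$, and those of $h$ have mass at most $0.7\delta+o(1)$. As $\rho<17/7$, facility $h$ is not built, so by (F3) facility $j$ is. By (P), agent $w$ weakly prefers $g_j(T+w,W)=1$ to $g_j(T,W+w)$. But $w$ ranks location $1$ last, so $g_j(T,W+w)=1$. The claim follows by induction.

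\medskip\noindent{\bf (Step 5) Removing two groups.}
We now use Lemma~\ref{lem:pivot} for $S$ and $v$, with $c=a$. The set $A_0$ is removable, because its agents rank $a$ first and $f(S+v)\ne a$. By (Step 4), the resulting location is $c_j(A_0)=g_j(T,A_0)=1$.

Every $A$-agent and every $B$-agent ranks both $a$ and $b$ above both endpoints. So all remaining agents of these two kinds in $S$ can be removed, with the location staying in $\{0,1\}$. What is left has mass $\delta+o(1)$, whereas $S$ has mass $2.4\delta+o(1)$. The lemma gives $\rho\ge12/5-o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Recall that $\cR$ meets both $\{0,a\}$ and $\{b,1\}$. By Lemma~\ref{lem:three}, either $\cR=\{a,b\}$ or $\cR$ misses one of $a$ and $b$. In the latter case we may assume, by symmetry, that $a\notin\cR$, and then $0\in\cR$. This leaves three cases, in each of which we apply Lemma~\ref{lem:two}.
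\begin{itemize}
\item (Case 1) $\cR=\{a,b\}$. Take $x=\varepsilon$, $x'=1/2+\varepsilon$ and $y=0$. Then $r\to\frac1{1-a}$ and $r'\to\frac1{1+2a}>\frac12$, so $r+r'\to\gamma$.
\item (Case 2) $a\notin\cR$ and $0,b\in\cR$. Take $x=b/2-\varepsilon$, $x'=b/2+\varepsilon$ and $y=a$. The favorites are $0$ and $b$. Both $r$ and $r'$ tend to $\frac{3b}{2-b}$, so $r+r'\to\frac{6b}{2-b}>2.36$.
\item (Case 3) $\cR=\{0,1\}$. Take $x=1/2-\varepsilon$, $x'=1/2+\varepsilon$ and $y=a$. Both $r$ and $r'$ tend to $1+2a$, so $r+r'\to2+4a>3$.
\end{itemize}
In every case $\rho\ge\gamma-o(1)$, which is false for large $q$.
\end{proof}

\section{Randomized Upper Bound}\label{sec:random}
The rule $\Single$ at a central location does badly when the supporters of the optimal facility are concentrated at one end. The rule $\Pair$ at the two extreme locations does well in that situation. We therefore mix them.

\begin{mechanism}\label{mech:rand}
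Let $L=\min C$ and $R=\max C$. If $L=R$, run $\Single(L)$. Otherwise, let $\bar c=(L+R)/2$. Let $c_1$ be the largest candidate that is at most $\bar c$, and $c_2$ the smallest candidate that is at least $\bar c$.
\begin{itemize}
\item With probability $2/3$, draw $c\in\{c_1,c_2\}$ so that $\mathbb E[c]=\bar c$, and run $\Single(c)$.
\item With probability $1/3$, run $\Pair(L,R)$.
\end{itemize}
\end{mechanism}

\begin{theorem}
With known positions and any $k\ge2$, Mechanism~\ref{mech:rand} is universally strategyproof and has approximation ratio at most $20/13$.
\end{theorem}
\begin{proof}
The lottery depends only on $C$, so Theorem~\ref{thm:sp} gives universal strategyproofness. The mechanism is optimal if $L=R$, so assume that $L<R$.

Let $(j,y)$ be optimal. For $\lambda\in[0,1]$, define $\varphi(x)=\lambda u(x,L)$ for $x<\bar c$ and $\varphi(x)=(1-\lambda)u(x,R)$ for $x>\bar c$. At $x=\bar c$ we check both values, so we may assume by symmetry that $y\le\bar c$. The welfare of $\Pair(L,R)$ is at least any convex combination of the two scores of $j$. Hence
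\[
3\cdot\mech\ge\sum_{i\in N_j}\Big(2\,\mathbb E[u(x_i,c)]+\varphi(x_i)\Big).
\]
Since $3/1.95=20/13$, it suffices to find $\lambda$ such that
\begin{equation}\label{eq:point}
2\,\mathbb E[u(x,c)]+\varphi(x)\ge1.95\,u(x,y)\qquad\text{for all }x\in[0,1].
\end{equation}

\medskip\noindent{\bf (Case 1) $L=0$ and $R=1$.}
Take $\lambda=0.95-y\ge0.45$. The location $c$ lies in $[y,1]$ and has mean $1/2$. Since $u(x,\cdot)$ is concave, it lies above its chord on $[y,1]$, and so
\[
2\,\mathbb E[u(x,c)]\ge H(x):=\frac{u(x,y)+(1-2y)x}{1-y}.
\]
The function $H+\varphi-1.95\,u(\cdot,y)$ is affine on each of $[0,y]$, $[y,1/2]$ and $[1/2,1]$. We check that it is nonnegative at their endpoints.
\begin{itemize}
\item At $x=0$: $H+\varphi=1.95-y\ge1.95(1-y)$.
\item At $x=y$: $H+\varphi=1+2y+\lambda(1-y)=1.95+0.05y+y^2\ge1.95$.
\item At $x=1$: $H=1\ge1.95y$.
\item At $x=1/2$: $H=1/(1-y)$, and $\varphi$ is either $\lambda/2\ge0.225$ or $(0.05+y)/2$. The two required inequalities follow from
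\begin{align*}
(1-y)(0.75+1.95y)&=0.75+1.2y-1.95y^2\le0.75+\tfrac{1.44}{7.8}<1,\\
(1-y)(0.95+1.45y)&=0.95+0.5y-1.45y^2\le0.95+\tfrac{0.25}{5.8}<1.
\end{align*}
\end{itemize}

\medskip\noindent{\bf (Case 2) General $L<R$.}
Let $\pi$ project a point onto $[L,R]$ and then rescale this interval to $[0,1]$. For every $e\in C$,
\[
u(x,e)=\kappa(x)+(R-L)\,u(\pi(x),\pi(e)),
\]
where $\kappa(x)=1-(R-L)-\operatorname{dist}(x,[L,R])\ge0$. The rescaled terms satisfy \eqref{eq:point} by (Case 1), with $\lambda=0.95-\pi(y)$. The term $\kappa(x)$ contributes at least $2\kappa(x)$ to the left side and $1.95\kappa(x)$ to the right side. So \eqref{eq:point} holds.
\end{proof}

\section{Conclusion and Open Problems}
With known positions, the optimal deterministic approximation ratio is at most $(1+\sqrt{13})/2$ for every $k$, and converges to this value as $k$ grows. Randomization reduces the ratio to at most $20/13$ for every $k$.

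Two gaps remain. Our lower bound uses a number of facilities that is doubly exponential in the number of agents. It would be useful to know how fast the optimal deterministic ratio converges, and what it is for small $k$. For randomized mechanisms, the optimal ratio lies between the lower bound of $6/5$ from \cite{KV} and $20/13$. Our lower-bound argument does not directly apply there, since it uses the welfare guarantee for each outcome rather than in expectation.

\end{document}
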